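\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts,cite}

\newenvironment{proof}[1][Proof]{\indent\emph{#1:} }{\hfill\rule{0.5em}{0.5em}}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Interturn Fault Reconstruction in PMSMs with Unknown Magnetics: An Obstruction and a Global Solution at Constant Speed}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Observers for inter-turn short-circuit faults (ITSCFs) in permanent magnet synchronous motors (PMSMs) rely on a model of the healthy motor, which saturation and heating make uncertain. We ask when this model can be dropped. Our motor has an unknown resistance and an unknown, strongly monotone flux map with three-phase symmetry, which may be salient, saturated and position dependent. The shorted turns form an unknown monotone circuit driven by the voltage of one phase. We prove two results at constant, nonzero speed. (i) A periodic record of voltage, current and position cannot determine the fault current unless the rotor-frame flux, at some instant, repeats itself after a third of an electrical turn. An isotropic motor under equal-gain PI current control fails this test. (ii) A current regulator that uses no motor parameter and no probing signal removes the obstruction. For a constant reference, any positive gains, any fault intensity and all initial conditions, it regulates the mean current and asymptotically recovers the whole waveform of the fault current, scaled by the fraction of shorted turns. The faulty phase may be unknown, provided that the shorted circuit absorbs active and reactive power. In general the regulator needs infinitely many resonators. Without space harmonics, and with a constant leakage inductance, it has four real states, converges exponentially, and is robust to noise and to slow changes of speed.
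\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{n} inter-turn short-circuit fault (ITSCF) drives a large current through a few turns of one stator winding of a permanent magnet synchronous motor (PMSM). This current heats the insulation and makes the fault spread. To decide whether to continue, derate or stop, a drive needs to know its size, and it has only terminal measurements to work with. Two lines of work are closest to ours.\\

\noindent[{\bf W1}] \emph{Observers built on linear magnetics.} Ortega, Bobtsov, Fang, Texis-Loaiza and Schiffer \cite{ORT} use the fact that a combination of the terminal and fault currents obeys the equations of the healthy motor. They obtain two observers of the scaled fault current, valid for any speed profile when the motor parameters are known. For isotropic motors with known magnet flux, they also estimate the resistance and the inductance under interval excitation. Zezula \emph{et al.} \cite{ZEZ2} adapt a resistance and an equivalent inductance, estimate the fault, and remove its contribution from the current feedback. These designs assume a linear flux--current relation, whereas interior PMSMs are routinely operated in saturation.\\

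\noindent[{\bf W2}] \emph{Negative-sequence signatures.} Under a balanced supply the negative-sequence current reveals the fault \cite{WIL,KLI}, and its angle points to the faulty phase \cite{BOU}. A current regulator destroys the balance of the supply and moves part of the signature to the voltage \cite{BEL}. The response of the healthy motor must then be subtracted, for instance with a finite element model \cite{HU}.\\

In closed loop, both approaches need a description of the healthy motor. We study whether this need is real, assuming only that the magnetics are monotone and that the three phases are built alike. We obtain the following answers.\\

\noindent[{\bf S1}] \emph{An obstruction.} Consider a periodic regime at constant speed in which the rotor-frame flux never equals its value a third of a turn earlier. Then motors with different fault currents produce identical measurements, so no observer is correct for all of them. For an isotropic motor under a scalar linear current controller, the fault current is determined \emph{if and only if} the controller has a zero at the negative sequence.\\

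\noindent[{\bf S2}] \emph{A global solution.} We give a current regulator whose states converge to the Fourier coefficients needed to rebuild the fault current. At constant speed and reference this holds for all gains and initial conditions, for every motor and fault in the class, and without any excitation hypothesis. If the shorted circuit absorbs active and reactive power, the faulty phase is found too. In general the regulator is infinite dimensional and the convergence is asymptotic. Without space harmonics and with constant leakage, four real states give exponential convergence.\\

The ingredients have precedents. The decomposition into a healthy motor and a fault loop appears in \cite{TAL,ZEZ1,ORT}, and the symmetry of the flux map in \cite{JEB}. The core of the regulator is the complex-vector PI controller of \cite{BRI}, with its resistance estimate set to zero. Coupling an incrementally passive plant to a lossless internal model is a known principle \cite{PAV}, and so is obtaining passivity of a nonlinear circuit by differentiating or integrating a port variable \cite{JEL}. Global stability of PI current control was proved in \cite{ORTPI} for a healthy motor with linear magnetics and a sufficiently large gain. To our knowledge, neither the obstruction nor a globally convergent closed-loop reconstruction for unknown magnetics has been reported. Unlike the observers of \cite{ORT}, our solution acts on the voltage, and [{\bf S1}] explains why.

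Section \ref{sec2} gives the model and two lemmas. Section \ref{sec3} proves the obstruction and Section \ref{sec4} the main result. Section \ref{sec5} treats varying speed, noise, the speed loop and the estimation of the fault parameters. Section \ref{sec6} concludes. Appendix \ref{appa} lists the acronyms and Appendix \ref{appb} derives the model.

\section{Fault Model and Problem Formulation}
\label{sec2}

We write $dq$ vectors as complex numbers, with $\ip{y}{y'}:=\re(\bar y y')$. The electrical angle is $\theta$, the speed is $\omega=\dot\theta$, and $p:=d/dt$. At constant speed, ``periodic'' means $2\pi$-periodic in $\theta$, and $[y]_h$ is the coefficient of $e^{jh\theta}$ in the Fourier series of $y$. The letter $c$ denotes positive constants that may change from line to line.

\subsection{Model of the faulty motor}

The faulty phase is labeled by a cube root of unity $n$. The component of a $dq$ vector $y$ along this phase is $y_n:=\re(\bar n e^{j\theta}y)$. The model is
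\begin{subequations}\label{sys}
\begin{align}
\dot\lambda&=-j\omega\lambda-R_s x+v, & x&=\Gamma(\lambda,\theta),\label{sysa}\\
\dot\psi&=-u+v_n, & u&=\Gamma_f(\psi,\theta),\label{sysb}\\
i&=x+ne^{-j\theta}f, & f&=gu.\label{sysc}
\end{align}
\end{subequations}
Here $v,i\in\C$ are the terminal voltage and current, $\lambda\in\C$ is the stator flux and $R_s>0$. The current $x$, called $i_{\alpha\beta}$ in \cite{ORT}, is the one that magnetizes the iron. Equation \eqref{sysb} describes the shorted loop, with $\psi,u\in\R$. The signal to be reconstructed is
\[
f=-\tfrac{2}{3}\eta\, i_f,
\]
where $\eta$ is the fraction of shorted turns and $i_f$ is the short-circuit current. The constant $g\ge0$ measures the intensity of the fault, and $g=0$ for a healthy motor.

Appendix \ref{appb} shows that \eqref{sys} contains the linear models of \cite{ORT,ZEZ1}. For saturated iron, \eqref{sysb} expresses the modeling hypothesis that the leakage flux of the shorted turns depends on $i_f$ and $\theta$ only.

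\begin{assumption}\label{ass1}
The maps $\Gamma$ and $\Gamma_f$ are locally Lipschitz, and continuously differentiable in their first argument. Moreover:
\begin{enumerate}
\item[\textbf{A1}] The real Jacobian $\partial\Gamma/\partial\lambda$ is symmetric with eigenvalues in $[m,M]$, and $m_f\le\partial\Gamma_f/\partial\psi\le M_f$, for some positive constants $m,M,m_f,M_f$.
\item[\textbf{A2}] $\Gamma(\lambda,\theta+2\pi/3)=\Gamma(\lambda,\theta)$ and $\Gamma_f(\psi,\theta+2\pi)=\Gamma_f(\psi,\theta)$.
\end{enumerate}
\end{assumption}

Condition {\bf A1} says that the incremental inductances are positive, bounded and bounded away from zero. Condition {\bf A2} says that the three windings are identical. Saliency, cross-saturation and space harmonics are all allowed. We speak of the \emph{basic case} when $\Gamma$ does not depend on $\theta$ and $\Gamma_f=\psi/\tau$ for a constant $\tau>0$. This case still allows arbitrary saliency and saturation.

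\subsection{Fault reconstruction procedure}

We measure $v$, $i$, $\theta$ and $\omega$. We know none of $R_s$, $\Gamma$, $\Gamma_f$, $g$, $n$, nor the constants in {\bf A1}. The goal is to recover $f$ and $n$ while regulating the mean of $i$ to a reference $i^\star$. Assumption \ref{ass1} holds throughout, and the voltage is not constrained.

The first lemma shows that the faulty motor is incrementally passive from the \emph{integrated} voltage to the current.

\begin{lemma}\label{lem1}
Take two solutions of \eqref{sys} with the same $\theta(t)$, and mark their differences with a tilde. Let $\tilde a$ satisfy $\dot{\tilde a}+j\omega\tilde a=\tilde v$, and define
\begin{equation}\label{S}
S:=\frac{1}{2R_s}|\tilde a-\tilde\lambda|^2+\frac g2(\tilde a_n-\tilde\psi)^2 .
\end{equation}
Then
\begin{equation}\label{dotS}
\dot S\le\ip{\tilde a}{\tilde i}-m|\tilde\lambda|^2-gm_f\tilde\psi^2 .
\end{equation}
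Also,
\begin{subequations}\label{con}
\begin{align}
\ip{\tilde\lambda}{\dot{\tilde\lambda}}&\le-R_sm|\tilde\lambda|^2+|\tilde\lambda||\tilde v|,\label{cona}\\
\tilde\psi\dot{\tilde\psi}&\le-m_f\tilde\psi^2+|\tilde\psi||\tilde v|.\label{conb}
\end{align}
\end{subequations}
\end{lemma}

\begin{proof}
Condition {\bf A1} gives $\ip{\tilde\lambda}{\tilde x}\ge m|\tilde\lambda|^2$ and $\tilde\psi\tilde u\ge m_f\tilde\psi^2$, which imply \eqref{con}. Since $p\tilde a_n=\tilde v_n$, we have
\[
p(\tilde a-\tilde\lambda)=-j\omega(\tilde a-\tilde\lambda)+R_s\tilde x,\qquad p(\tilde a_n-\tilde\psi)=\tilde u .
\]
Hence $\dot S=\ip{\tilde a-\tilde\lambda}{\tilde x}+g(\tilde a_n-\tilde\psi)\tilde u$. Finally, \eqref{sysc} gives $\ip{\tilde a}{\tilde i}=\ip{\tilde a}{\tilde x}+g\tilde a_n\tilde u$.
\end{proof}

The second lemma shows that a balanced voltage makes the fault visible without a model. Define the weights
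\begin{equation}\label{w}
w_h:=0,\,2,\,1\quad\text{for}\quad h\equiv0,\,1,\,2\pmod 3,
\end{equation}
respectively.

\begin{lemma}\label{lem2}
Let $\omega>0$ be constant, and apply the constant voltage $v=j\omega a$, with $a\in\C$.

\noindent[{\bf (i)}] System \eqref{sys} has exactly one periodic solution. Along it, $x$ has period $2\pi/3$ in $\theta$, and $[f]_0=0$.

\noindent[{\bf (ii)}] For each $i^\star\in\C$ there is exactly one $a$ for which this solution has $[i]_0=i^\star$.

\noindent[{\bf (iii)}] This solution satisfies $[i]_{-1}=0$ and
\begin{equation}\label{rec}
f=\re\Big(\bar n\sum_{h\in\Z}w_h[i]_he^{j(h+1)\theta}\Big).
\end{equation}
If $v\neq0$, the admittance $Y:=2n[f]_1/v$ satisfies
\begin{equation}\label{neg}
[i]_{-2}=\tfrac12n^2\bar Y\bar v .
\end{equation}

\noindent[{\bf (iv)}] Suppose that $g>0$, $v\ne0$ and $\Gamma_f=\psi/\tau(\theta)$, with $\tau$ of class $C^1$ and $\omega\,d\tau/d\theta>-2$. Then
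\begin{equation}\label{lag}
Y\neq0,\qquad -\pi/2\le\arg Y\le0 .
\end{equation}
For constant $\tau$ we have $Y=g/(1+j\omega\tau)$.
\end{lemma}

\begin{proof}
[{\bf (i)}] By \eqref{con} with $\tilde v=0$, the flows of \eqref{sysa} and \eqref{sysb} are contractions. By {\bf A2}, the first equation has period $2\pi/3$ in $\theta$ and the second has period $2\pi$. The fixed points of the two period maps give a periodic solution, and it attracts all other solutions. Averaging \eqref{sysb} gives $[u]_0=[v_n]_0=0$.

[{\bf (ii)}] Compare the periodic solutions for two values of $a$. Averaging \eqref{dotS} and \eqref{sysa} gives
\[
\ip{\tilde a}{[\tilde i]_0}\ge m\big[|\tilde\lambda|^2\big]_0,\qquad
|\tilde a|\le\Big(1+\frac{R_sM}{\omega}\Big)\big[|\tilde\lambda|^2\big]_0^{1/2}.
\]
So the map $a\mapsto[i]_0$ is strongly monotone. Evaluating \eqref{con} where $|\tilde\lambda|$ and $|\tilde\psi|$ are largest shows that it is also Lipschitz. Hence $a\mapsto a-\epsilon([i]_0-i^\star)$ is a contraction for small $\epsilon>0$, and it has exactly one fixed point.

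[{\bf (iii)}] The signals $x$ and $f$ are Lipschitz, so their Fourier series converge absolutely. By \eqref{sysc}, $[i]_h=[x]_h+n[f]_{h+1}$, and $[x]_h=0$ unless $3$ divides $h$. Therefore
\[
[f]_l=\bar n[i]_{l-1}\quad\text{for } l\equiv0,2\pmod 3 .
\]
The case $l=0$ gives $[i]_{-1}=0$, and $l=-1$ gives \eqref{neg}. Since $f$ is real, its terms with $l\equiv1$ are the conjugates of those with $l\equiv2$. This proves \eqref{rec}.

[{\bf (iv)}] Here $u\not\equiv0$, since otherwise $\psi\equiv0$ and $v_n\equiv0$. Multiply $v_n=u+p(\tau u)$ by $u$ and average. Next, use $p(a_n-\psi)=u$, which implies $[(a_n-\psi)u]_0=0$. We obtain
\begin{align*}
\tfrac12|v|^2\re Y&=g[v_nu]_0=g\big[(1+\dot\tau/2)u^2\big]_0>0,\\
-\tfrac12\omega|a|^2\im Y&=g[a_nu]_0=g[\tau u^2]_0>0 .
\end{align*}
For constant $\tau$, \eqref{sysb} is a linear filter, which gives the last formula.
\end{proof}

We call the solution in [{\bf (ii)}] the \emph{balanced regime}, and mark its signals with $(\cdot)^\circ$. Condition \eqref{lag} says that the shorted loop absorbs active and reactive power.

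\section{An Obstruction for All Observers}
\label{sec3}

In a faulty drive the regulator reacts to $f$, so the voltage is usually not balanced. We now show that this loses information.

\begin{proposition}\label{pro1}
Consider a periodic solution of \eqref{sys} with constant $\omega>0$, continuous $v$ and $g>0$. Let the eigenvalues of $\partial\Gamma/\partial\lambda$ lie in $[m+\mu,M-\mu]$ for some $\mu>0$, and assume that
\begin{equation}\label{delta}
\delta:=\min_\theta|\lambda(\theta+2\pi/3)-\lambda(\theta)|>0 .
\end{equation}
Let $f'$ be the periodic response to the same $v$ of another loop $(g',\Gamma_f')$ in the same phase, with
\begin{equation}\label{rad}
[f']_0=[f]_0,\qquad\|f-f'\|_\infty\le\frac{\mu\delta}{40(1+\pi R_sM/\omega)} .
\end{equation}

\noindent[{\bf (i)}] There is a flux map $\Gamma'$, satisfying Assumption \ref{ass1} with the same $m$ and $M$, such that the motor $(R_s,\Gamma',g',\Gamma_f',n)$ produces the same $(v,i,\theta)$ with fault current $f'$.

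\noindent[{\bf (ii)}] There always are loops that satisfy Assumption \ref{ass1} and \eqref{rad} with $f'\neq f$. If $[v_n]_0=0$ and $f\not\equiv0$, it is enough to change $g$.

Consequently, the error of any observer driven by $(v,i,\theta)$ has upper limit at least $\frac12\|f-f'\|_\infty$ on one of the two motors.
\end{proposition}

\begin{proof}
Let $d:=f-f'$, and let $D$ be its time primitive that vanishes at $\theta=0$. It is periodic, and $|D|\le\pi\|d\|_\infty/\omega$. Define
\[
x':=x+ne^{-j\theta}d,\qquad\lambda':=\lambda-R_sne^{-j\theta}D .
\]
Then $\dot\lambda'=-j\omega\lambda'-R_sx'+v$ and $x'+ne^{-j\theta}f'=i$. To prove [{\bf (i)}] we only need an admissible $\Gamma'$ with $\Gamma'(\lambda'(\theta),\theta)=x'(\theta)$.

Put $\xi(\theta):=x'(\theta)-\Gamma(\lambda'(\theta),\theta)$. By \eqref{rad} and $\mu\le M$,
\[
|\xi|\le\Big(1+\frac{\pi R_sM}{\omega}\Big)\|d\|_\infty\le\frac{\mu\delta}{40},\qquad|\lambda'-\lambda|\le\frac\delta4 .
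\]
With $\theta_l:=\theta+2\pi l/3$, the three points $\lambda'(\theta_l)$, $l=0,1,2$, are thus at least $\delta/2$ apart. The open discs of radius $\varrho:=\delta/4$ around them are disjoint.

Consider the $C^2$ function
\[
B_\xi(y):=\ip{\xi}{y}\max\{1-s,0\}^3,\qquad s:=|y|^2/\varrho^2 .
\]
It vanishes for $|y|\ge\varrho$, and $\nabla B_\xi(0)=\xi$. For $s\le1$, differentiating twice gives
\[
\|\nabla^2B_\xi\|\le\frac{|\xi|}{\varrho}\Big(18(1-s)^2s^{1/2}+24(1-s)s^{3/2}\Big)\le\frac{10|\xi|}{\varrho},
\]
which is at most $\mu$. Now set
\[
\Gamma'(y,\theta):=\Gamma(y,\theta)+\sum_{l=0}^2\nabla B_{\xi(\theta_l)}\big(y-\lambda'(\theta_l)\big).
\]
This map is locally Lipschitz and has period $2\pi/3$ in $\theta$. At each point at most one term of the sum is active, so its Jacobian is symmetric with eigenvalues in $[m,M]$. At $y=\lambda'(\theta)$ it equals $x'(\theta)$. This proves [{\bf (i)}].

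For [{\bf (ii)}], take $g'=g$ and $\Gamma_f'=\Gamma_f+\epsilon\cos\theta$ with $\epsilon>0$. Both $f$ and $f'$ have mean $g[v_n]_0$. Looking at a maximum of $|\psi'-\psi|$ gives $|\psi'-\psi|\le\epsilon/m_f$, so \eqref{rad} holds for small $\epsilon$. If $f'=f$, then $\psi'-\psi$ is constant. By {\bf A1}, the difference $\Gamma_f(\psi',\theta)-\Gamma_f(\psi,\theta)=-\epsilon\cos\theta$ then cannot change sign, which is false. When $[v_n]_0=0$ we may instead keep $\Gamma_f$ and take $f'=(g'/g)f$, with $g'$ near $g$.

The last claim holds because the observer receives the same signals from both motors.
\end{proof}

Avoiding \eqref{delta} requires two real equations to hold for a single value of $\theta$. For the simplest drives we can say exactly when this happens.

\begin{corollary}\label{cor1}
Let $\Gamma=(\lambda-\phi)/L$ with $m<1/L<M$, let $\Gamma_f=\psi/\tau$, and let $\omega>0$ and $i^\star$ be constant. Let $v=-C(p)[i-i^\star]$, where $C$ is a scalar proper rational function, possibly with complex coefficients, that is finite at $-2j\omega$. Assume that the closed loop is exponentially stable and that its steady-state fault current is not zero. Then the steady-state record $(v,i,\theta)$ determines $f$, among all motors that satisfy Assumption \ref{ass1} and have the same faulty phase, if and only if $C(-2j\omega)=0$.
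\end{corollary}

\begin{proof}
In the stator frame the closed loop is linear and time invariant, and is driven at frequency $\omega$. So the steady-state $dq$ signals contain only the harmonics $0$ and $-2$. With $Y=g/(1+j\omega\tau)$, we have $[v]_{-2}=-C(-2j\omega)[i]_{-2}$ and
\begin{equation}\label{iso}
[i]_{-2}=\frac{[v]_{-2}}{R_s-j\omega L}+\frac{\bar Y}{2}\Big([v]_{-2}+n^2\overline{[v]_0}\Big).
\end{equation}
The last term is nonzero because $f\not\equiv0$. Hence $[v]_{-2}=0$ if and only if $C(-2j\omega)=0$. In that case $v$ is constant, and \eqref{rec} gives $f$ for every admissible motor. Otherwise $\delta=\sqrt3L|[v]_{-2}|/|R_s-j\omega L|>0$, and Proposition \ref{pro1} applies.
\end{proof}

\begin{remark}\label{rem1}
A PI controller with equal gains on both axes has $C(-2j\omega)\ne0$. In the limit of an ideal current loop, $[i]_{-2}=0$, and \eqref{iso} fixes only the product $Y(R_s+j\omega L)$. Other values of $R_s$ and $L$ fit the same record once $Y$ and $\phi\in\C$ are adjusted. Thus the obstruction is already present for affine flux maps. A relative error in the incremental impedance then causes an error of the same relative size in the fault current, however small the fault is.
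\end{remark}

\section{A Globally Convergent Model-free Solution}
\label{sec4}

By Lemma \ref{lem2} it is enough to steer the drive to the balanced regime and to extract the Fourier coefficients of $i$. One dynamical system does both.

\subsection{Proposed regulator and observer}

Choose a set $\HH\subset\Z\setminus\{-1,0\}$ that contains $-2$. Choose gains $k>0$ and $\gamma_h>0$, with $h^2\gamma_h$ bounded and bounded away from zero on $\HH$. (For finite $\HH$ this is no restriction.) The regulator has states $a,b_h\in\C$ and equations
\begin{subequations}\label{reg}
\begin{align}
\varepsilon&:=i-i^\star-\sum_{h\in\HH}b_he^{jh\theta},\\
\dot a&=-k\varepsilon,\qquad v=-k\varepsilon+j\omega a,\\
\dot b_h&=-j\frac{\gamma_h}{h}e^{-jh\theta}\varepsilon,\qquad h\in\HH,
\end{align}
\end{subequations}
with $\sum_h h^2|b_h(0)|^2<\infty$. Its diagnostic outputs are
\begin{subequations}\label{out}
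\begin{align}
\sigma&:=\sum_{h\in\HH}w_hb_he^{j(h+1)\theta},\\
\hat n&\in\mathop{\arg\max}_{\nu^3=1}\ \re\big(e^{j\pi/4}\nu\,a\,b_{-2}\big),\label{nhat}\\
\hat f&:=\re(\bar{\hat n}\sigma).
\end{align}
\end{subequations}

We call $\HH$ \emph{complete} if it contains every $h\neq0$ with $[i^\circ]_h\neq0$. By Lemma \ref{lem2}, the set $\Z\setminus\{-1,0\}$ is complete for every motor. In the basic case $x^\circ$ is constant and $f^\circ$ is a sinusoid, so $\{-2\}$ is complete.

\begin{proposition}\label{pro2}
Consider \eqref{sys} under Assumption \ref{ass1}, in closed loop with \eqref{reg}, with $\omega>0$ and $i^\star$ constant. If $\HH$ is complete, the following facts hold for all admissible gains, all $g\ge0$ and all initial conditions.
\begin{enumerate}
\item[\textbf{F1}] All signals are bounded. The errors $\lambda-\lambda^\circ$, $\psi-\psi^\circ$, $a-a^\circ$, $v-v^\circ$, $i-i^\circ$ and $\sum_h|b_h-[i^\circ]_h|$ tend to zero. In particular, the mean of $i$ over one turn tends to $i^\star$.
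\item[\textbf{F2}] The fault current is recovered:
\[
\lim_{t\to\infty}\big(\re(\bar n\sigma(t))-f(t)\big)=0 .
\]
For a healthy motor, $\sigma$ and $\hat f$ tend to zero.
\item[\textbf{F3}] If $v^\circ\neq0$ and \eqref{lag} holds in the balanced regime, then $\hat n=n$ after a finite time, and $\hat f-f\to0$.
\item[\textbf{F4}] If $\HH$ is finite, the errors in {\bf F1} and {\bf F2} decay exponentially. The rate can be chosen independent of $g$ on bounded intervals $[0,\bar g]$.
\end{enumerate}
If $\HH$ is finite but not complete, all signals are still bounded, and
\begin{equation}\label{trunc}
\limsup_{t\to\infty}|\re(\bar n\sigma)-f|\le c\sum_{h\notin\HH\cup\{0\}}|[i^\circ]_h|,
\end{equation}
where $c$ depends on the motor, $\omega$, $\HH$ and the gains.
\end{proposition}

\begin{proof}
\emph{Step 1: error equations.} We regard $(b_h)$ as an element of the Hilbert space with squared norm $\sum_h|b_h|^2/\gamma_h$. Since $\sum_h\gamma_h<\infty$, this norm dominates $\sum_h|b_h|$. The closed loop is then continuous in $t$ and globally Lipschitz in the state, so its solutions are unique and exist for all time.

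The function $i^\circ$ is Lipschitz, so the sequence $b_h^\circ:=[i^\circ]_h$ belongs to this space. If $\HH$ is complete, the balanced regime with $a=a^\circ$ and $b_h=b_h^\circ$ solves the closed-loop equations with $\varepsilon=0$. Mark deviations from it with a tilde. Then
\begin{equation}\label{err}
\varepsilon=\tilde i-\sum_h\tilde b_he^{jh\theta},\quad\dot{\tilde a}=-k\varepsilon,\quad\tilde v=\dot{\tilde a}+j\omega\tilde a .
\end{equation}

\emph{Step 2: the regulator is lossless.} Introduce
\begin{equation}\label{r}
r_h:=\tilde b_h-j\frac{\gamma_h}{kh}e^{-jh\theta}\tilde a .
\end{equation}
The terms in $\varepsilon$ cancel when we differentiate, leaving
\begin{equation}\label{dotr}
\dot r_h=-\frac{\omega\gamma_h}{k}e^{-jh\theta}\tilde a .
\end{equation}
The sums $\sum_h\tilde b_he^{jh\theta}$ and $\sum_hr_he^{jh\theta}$ differ by a real multiple of $j\tilde a$, which is orthogonal to $\tilde a$. Therefore
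\begin{align*}
\frac{d}{dt}\frac{|\tilde a|^2}{2k}&=-\ip{\tilde a}{\tilde i}+\sum_h\ip{\tilde a}{r_he^{jh\theta}},\\
\frac{d}{dt}\sum_h\frac{k|r_h|^2}{2\omega\gamma_h}&=-\sum_h\ip{\tilde a}{r_he^{jh\theta}} .
\end{align*}
With $S$ from \eqref{S}, define
\[
V:=S+\frac{|\tilde a|^2}{2k}+\sum_h\frac{k|r_h|^2}{2\omega\gamma_h}.
\]
By \eqref{err}, Lemma \ref{lem1} applies, and it gives
\begin{equation}\label{dotV}
\dot V\le-m|\tilde\lambda|^2-gm_f\tilde\psi^2 .
\end{equation}
Hence $\tilde a$, $\tilde\lambda$, $g\tilde\psi$ and $\sum_h|\tilde b_h|^2/\gamma_h$ are bounded. So are $\tilde i$, $\varepsilon$, $\tilde v$ and, by \eqref{conb}, $\tilde\psi$. Barbalat's lemma yields $\tilde\lambda\to0$ and $g\tilde\psi\to0$. Thus $\tilde x\to0$ and $\tilde i\to0$.

\emph{Step 3: convergence of the regulator states.} Let $\alpha:=e^{j\theta}\tilde a$, and let $s$ range over the window $[t,t+2\pi/\omega]$. The terms $o(1)$ below vanish as $t\to\infty$, uniformly in $s$ and $h$. Since
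\[
p\big(\alpha-e^{j\theta}\tilde\lambda\big)=R_se^{j\theta}\tilde x\to0,
\]
we have $\alpha(s)=\alpha(t)+o(1)$. Integrate \eqref{dotr} over the window, using $h\neq-1$, and substitute in \eqref{r}. For some absolutely summable constants of integration $\beta_h(t)$, this gives
\begin{equation}\label{win}
\tilde b_h(s)=\beta_h(t)+\frac{j\gamma_h\,\alpha(t)}{kh(h+1)}e^{-j(h+1)\theta(s)}+\gamma_h\,o(1).
\end{equation}
Inserting \eqref{win} in \eqref{err}, we get
\begin{equation}\label{win2}
\dot{\tilde a}(s)=k\sum_h\beta_h(t)e^{jh\theta(s)}+j\kappa\,\alpha(t)e^{-j\theta(s)}+o(1),
\end{equation}
where $\kappa:=\sum_h\gamma_h/(h(h+1))$. Every term of this sum is positive.

Multiply \eqref{win2} by $e^{j\theta(s)}$ and average over the window. The terms in $\beta_h$ drop out. Because $e^{j\theta}\dot{\tilde a}=\dot\alpha-j\omega\alpha$, the result is
\[
-j\omega\alpha(t)=j\kappa\alpha(t)+o(1).
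\]
Hence $\tilde a\to0$. Next fix $h$, multiply \eqref{win2} by $e^{-jh\theta(s)}$ and average. Integration by parts shows that the left side tends to zero. So $\beta_h(t)\to0$, and $\tilde b_h\to0$ by \eqref{win}. Moreover,
\[
\sum_{|h|>N}|\tilde b_h|\le\Big(\sum_{|h|>N}\gamma_h\Big)^{1/2}\Big(\sum_h\frac{|\tilde b_h|^2}{\gamma_h}\Big)^{1/2}
\]
is small for large $N$, uniformly in time. Thus $\sum_h|\tilde b_h|\to0$. It follows that $\varepsilon\to0$, $\tilde v\to0$ and, by \eqref{conb}, $\tilde\psi\to0$. This proves {\bf F1}.

\emph{Step 4: the outputs.} By \eqref{rec},
\[
|\re(\bar n\sigma)-f|\le2\sum_h|\tilde b_h|+gM_f|\tilde\psi| .
\]
If $g=0$, then $w_hb_h^\circ=0$ for every $h$. This proves {\bf F2}. From \eqref{neg}, $v^\circ=j\omega a^\circ$ and $n^3=1$, we obtain
\begin{equation}\label{sec}
e^{j\pi/4}n\,a^\circ b_{-2}^\circ=\tfrac12\omega|a^\circ|^2e^{-j\pi/4}\bar Y .
\end{equation}
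Under \eqref{lag} this number is nonzero, with argument in $[-\pi/4,\pi/4]$. The rule \eqref{nhat} selects $n$ whenever the argument of $e^{j\pi/4}nab_{-2}$ lies in $(-\pi/3,\pi/3)$. So {\bf F3} follows from {\bf F1}.

\emph{Step 5: finite $\HH$.} Collect $e^{j\theta}\tilde\lambda$, $\alpha$ and the $e^{j(h+1)\theta}\tilde b_h$ in a vector $z$, and let $\zeta:=(z,\tilde\psi)$. The error equations take the form
\begin{equation}\label{z}
\dot z=Az+B_1e^{j\theta}(\tilde x-m\tilde\lambda)+B_2\,ng\tilde u ,
\end{equation}
with constant $A$, $B_1$, $B_2$ that do not depend on $g$. The system $\dot z=Az$ is the closed loop for the healthy motor $\Gamma=m\lambda$ with $i^\star=0$. For that motor every $\HH$ is complete, so $A$ is Hurwitz by {\bf F1}.

Let $P>0$ solve $A^*P+PA=-2I$. We have $|\tilde x-m\tilde\lambda|\le M|\tilde\lambda|$, $|\tilde u|\le M_f|\tilde\psi|$ and $|\tilde v|\le c(|z|+g|\tilde\psi|)$. Hence \eqref{z} and \eqref{conb} give
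\begin{align*}
p(z^*Pz)&\le-|z|^2+c\big(|\tilde\lambda|^2+g^2\tilde\psi^2\big),\\
p(\tilde\psi^2)&\le-m_f\tilde\psi^2+c\big(|z|^2+g^2\tilde\psi^2\big).
\end{align*}
Define
\[
W:=z^*Pz+\epsilon\tilde\psi^2+KV .
\]
This is a positive definite quadratic form in $\zeta$ with constant coefficients. Choose first $\epsilon$ small and then $K$ large. By \eqref{dotV},
\begin{equation}\label{dotW}
\dot W\le-c_1|\zeta|^2
\end{equation}
for some $c_1>0$. Since $g^2\le\bar gg$, one choice of $\epsilon$, $K$ and $c_1$ serves all $g\in[0,\bar g]$. This proves {\bf F4}.

If $\HH$ is not complete, the error $\varepsilon$ in \eqref{err} has the extra term $\sum_{h\notin\HH\cup\{0\}}[i^\circ]_he^{jh\theta}$. Let $E$ be the sum in \eqref{trunc}. Then $\dot W\le-c_1|\zeta|^2+c|\zeta|E$, so $\zeta$ is bounded and $\limsup|\zeta|\le cE$. The omitted terms of \eqref{rec} add at most $2E$ to the error, and \eqref{trunc} follows.
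\end{proof}

\subsection{Discussion}

For $\HH=\{-2\}$, the regulator has four real states and $\hat f=2\re(\bar{\hat n}b_{-2}e^{-j\theta})$. Its transfer function is
\[
C(p)=k\,\frac{(p+j\omega)(p+2j\omega)}{p\,(p+2j\omega+j\gamma_{-2}/2)} ,
\]
which has the zero that Corollary \ref{cor1} requires. We note three further points.
\begin{itemize}
\item[(i)] The gain $k$ is free. The voltage becomes balanced although the current loop stays closed, and no bound on the inductances or on the fault enters the tuning.
\item[(ii)] In the limit, $x$ is the current that the healthy motor draws under the voltage $v^\circ$. In the basic case it is constant, so the fault causes no torque ripple. It differs from $i^\star$ by $Yv^\circ/2$, the mean $dq$ current taken by the fault.
\item[(iii)] The model depends on $\eta$ and on the fault resistance only through $g$ and $\Gamma_f$. As in \cite{ORT}, we recover the product $\eta i_f$. The two fault parameters cannot be separated with terminal data \cite{GU}.
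\end{itemize}

\begin{remark}\label{rem2}
Rotor circuits may be added. Let $\dot\lambda_r=N\lambda_r-R_rx_r+v_r$, with $v_r$ constant, $R_r$ symmetric positive definite and $R_r^{-1}N$ skew-symmetric. Let $(x,x_r)=\Gamma(\lambda,\lambda_r,\theta)$ satisfy Assumption \ref{ass1} jointly in $(\lambda,\lambda_r)$. The function $\frac12\tilde\lambda_r^\top R_r^{-1}\tilde\lambda_r$ has derivative $-\tilde\lambda_r^\top\tilde x_r$. Add it to $S$, and add it to $|\tilde\lambda|^2/(2R_s)$ in the contraction estimate \eqref{cona}. The dissipation $m|\tilde\lambda|^2$ becomes $m(|\tilde\lambda|^2+|\tilde\lambda_r|^2)$, which dominates $|\tilde x|^2$ up to a constant. The proofs of Lemma \ref{lem2} and Proposition \ref{pro2} then apply as written, with $\tilde\lambda_r$ appended to $\zeta$. This covers field and damper windings. It also covers induction motors without space harmonics at constant slip, with $\theta$ the angle of the regulator frame.
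\end{remark}

\section{Varying Speed and Estimation of\\ the Fault Parameters}
\label{sec5}

Proposition \ref{pro2} takes the speed as constant. In the basic case we can let it vary, and we can close the speed loop. Write $\lambda^\circ(\omega,i^\star)$ for the constant flux of the balanced regime. The mechanical equation is
\begin{equation}\label{mec}
J\dot\omega=T(\lambda)-\tau_L,\qquad T(\lambda):=n_p\im\big(\bar\lambda\,\Gamma(\lambda)\big),
\end{equation}
with inertia $J$, $n_p$ pole pairs and constant load $\tau_L$. Let $T^\circ(\omega,i^\star):=T(\lambda^\circ(\omega,i^\star))$.

\begin{proposition}\label{pro3}
Consider the basic case, with \eqref{reg}, \eqref{out} and $\HH=\{-2\}$. Let $\zeta$ be the error vector of Step 5 above, taken relative to the balanced regime for the current values of $\omega$ and $i^\star$.
\begin{enumerate}
\item[\textbf{P1}] Let $\omega(t)$ and $i^\star(t)$ be $C^1$ and stay in compact subsets of $(0,\infty)$ and $\C$. Let the measured current and the applied voltage have bounded additive errors $\nu_i$ and $\nu_v$. Put $\Delta:=|\dot\omega|+|pi^\star|+|\nu_i|+|\nu_v|$. There are $\epsilon_0,\rho,c>0$ such that, if $|\dot\omega|\le\epsilon_0$, then for all initial conditions
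\[
|\hat n\hat f-nf|\le ce^{-\rho t}|\zeta(0)|+c\int_0^te^{-\rho(t-s)}\Delta(s)\,ds .
\]
\item[\textbf{P2}] Let $\omega$ obey \eqref{mec}, with no noise. Given $\omega_\star>0$ and $k_\omega,k_I>0$, close the speed loop with
\[
i^\star=i_0+j\big(\chi-k_\omega(\omega-\omega_\star)\big),\quad J\dot\chi=-k_I(\omega-\omega_\star).
\]
Assume that, at $(\omega_\star,i_0)$,
\[
T^\circ=\tau_L,\quad T_q:=\frac{\partial T^\circ}{\partial(\im i^\star)}>0,\quad T_\omega:=\frac{\partial T^\circ}{\partial\omega}<k_\omega T_q .
\]
Then, for all large enough $J$, the regime $\zeta=0$, $\omega=\omega_\star$, $\chi=0$ is locally exponentially stable. Near it, $\hat n\hat f-nf\to0$ exponentially.
\end{enumerate}
\end{proposition}

\begin{proof}
We first check that the balanced regime is $C^1$ in $(\omega,i^\star)$. It solves
\[
a=\lambda+\frac{R_s}{j\omega}\Gamma(\lambda),\qquad\Gamma(\lambda)+\tfrac12j\omega Ya=i^\star,
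\]
with $Y=g/(1+j\omega\tau)$. Write $G:=\partial\Gamma/\partial\lambda$. The Jacobian of $\lambda\mapsto a$ is invertible, because $\ip{Gy}{y+R_sGy/(j\omega)}\ge m|y|^2$. The map $a\mapsto[i]_0$ is then $C^1$, and it is strongly monotone by the proof of Lemma \ref{lem2}. The implicit function theorem gives the claim for $a^\circ$ and $\lambda^\circ$, and hence for $b_{-2}^\circ$ and $\psi^\circ$.

It follows that $\zeta$ obeys the error equations of Step 5, with $\omega=\omega(t)$, plus a term of size at most $c\Delta$. The coefficients of $W$ are smooth in $\omega$, and $\epsilon$, $K$, $c_1$ can be fixed on a compact range of speeds. Thus \eqref{dotW} becomes
\begin{equation}\label{iss}
\dot W\le-c_1|\zeta|^2+c|\dot\omega||\zeta|^2+c|\zeta|\Delta .
\end{equation}
For small $\epsilon_0$, the comparison lemma applied to $\sqrt W$ gives the bound of {\bf P1} for $|\zeta|$.

It remains to show that $|\hat n\hat f-nf|\le c|\zeta|$. If $\hat n=n$, this was done in Step 4. Suppose $\hat n\neq n$. The angular margin in \eqref{sec} is $\pi/12>2\arcsin(1/10)$, so either $|\tilde b_{-2}|\ge|b_{-2}^\circ|/10$ or $|\tilde a|\ge|a^\circ|/10$. Since $|b_{-2}^\circ|=\frac12\omega|Y||a^\circ|$, both cases give $|b_{-2}^\circ|\le c|\zeta|$. Then $|\hat f|+|f|\le c|\zeta|$, and {\bf P1} is proved.

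For {\bf P2}, let $y:=(\omega-\omega_\star,\chi)$. Near the regime,
\[
J\dot y=A_sy+o(|y|)+O(|\zeta|),\quad A_s:=\begin{bmatrix}T_\omega-k_\omega T_q&T_q\\-k_I&0\end{bmatrix},
\]
and $\Delta\le c(|y|+|\zeta|)/J$, with constants independent of $J$. The matrix $A_s$ has negative trace and positive determinant. Let $P_s>0$ solve $A_s^\top P_s+P_sA_s=-2I$. By \eqref{iss}, the function $U:=W+y^\top P_sy$ satisfies, locally,
\[
\dot U\le-c_1|\zeta|^2-\frac1J|y|^2+\frac cJ|\zeta|\big(|y|+|\zeta|\big).
\]
The right side is a negative definite form in $(|\zeta|,|y|)$ for large $J$.
\end{proof}

The shorted loop \eqref{sysb} does not involve $\Gamma$ or $R_s$. Once it has been identified at one operating point, it gives $f$ in arbitrary transients.

\begin{corollary}\label{cor2}
In Proposition \ref{pro2}, let $\HH$ be complete, $g>0$, $v^\circ\neq0$ and $\Gamma_f=\psi/\tau$ with $\tau$ constant. Define, for large $t$,
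\[
\hat Z:=\frac{j\omega\,a\,\hat n}{2\bar b_{-2}},\qquad\hat g:=\frac1{\re\hat Z},\qquad\hat\tau:=\frac{\im\hat Z}{\omega\re\hat Z}.
\]
Then $(\hat n,\hat g,\hat\tau)\to(n,g,\tau)$. Freeze these estimates at a time when $\hat n=n$ and $\hat\tau>0$, and run the filter $\hat\tau\dot{\hat u}+\hat u=v_{\hat n}$. If the fault does not change, then for any later speed profile and any bounded voltage,
\[
\limsup_{t\to\infty}|\hat g\hat u-f|\le\Big(|\hat g-g|+2g\frac{|\hat\tau-\tau|}{\tau}\Big)\sup_t|v| .
\]
\end{corollary}

\begin{proof}
By Lemma \ref{lem2}, {\bf F1} and {\bf F3}, we have $\hat n=n$ eventually and $\hat Z\to1/Y=(1+j\omega\tau)/g$. For the bound, write
\[
\frac{\hat g}{1+\hat\tau p}-\frac{g}{1+\tau p}=\frac1{1+\hat\tau p}\Big(\hat g-g+g\,\frac{\tau-\hat\tau}{\tau}\,\frac{\tau p}{1+\tau p}\Big).
\]
The filters $1/(1+\hat\tau p)$ and $\tau p/(1+\tau p)$ have $L_\infty$ gains $1$ and $2$, and the effect of the initial conditions decays.
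\end{proof}

\section{Concluding Remarks}
\label{sec6}

When the flux map is unknown, the current regulator decides whether the fault current can be recovered in a periodic regime. If the flux never repeats after a third of a turn, no observer can recover it. If the regulator \eqref{reg} is used with a complete set of harmonics, at constant speed and reference, the fault current is recovered from any initial condition. The only facts used are monotone magnetics, three-phase symmetry and the form \eqref{sysb} of the shorted loop.

The results are analytical, and we report no simulations or experiments. The following questions remain open:
\begin{itemize}
\item separating an ITSCF from other asymmetries, such as unequal phase resistances or sensor gains, which are outside \eqref{sys} and would be read as a fault;
\item the effects of voltage limits, sampling and inverter dead time;
\item a global version of {\bf P2}, and exact convergence when the speed never settles.
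\end{itemize}

\appendices
\section{List of Acronyms}
\label{appa}
\begin{center}
\begin{tabular}{ll}
ITSCF & Inter-turn short-circuit fault\\
PI & Proportional-integral\\
PMSM & Permanent magnet synchronous motor
\end{tabular}
\end{center}

\section{Mathematical Derivation of System \eqref{sys}}
\label{appb}

Let $R_f$ be the fault resistance. The iron is magnetized by the total ampere-turns $x=i+\frac23\eta\,ne^{-j\theta}i_f$. This gives \eqref{sysa} and \eqref{sysc}, with $f=-\frac23\eta i_f$. The voltage equation of the shorted turns is
\[
0=\eta R_si_n+(\eta R_s+R_f)i_f+\dot\psi_{\rm fault},
\]
see \cite[Appendix E]{ORT}. Write $\psi_{\rm fault}=\eta\lambda_n+\psi_\ell$, where $\psi_\ell$ is the leakage flux. By \eqref{sysa},
\[
p\lambda_n=v_n-R_s\big(i_n+\tfrac23\eta i_f\big).
\]
The terms in $i_n$ cancel, and we are left with
\[
0=\eta v_n+r_fi_f+\dot\psi_\ell,\qquad r_f:=R_f+\eta R_s\big(1-\tfrac23\eta\big).
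\]
Now set
\[
\psi:=-\frac{\psi_\ell}{\eta},\qquad u:=-\frac{r_fi_f}{\eta},\qquad g:=\frac{2\eta^2}{3r_f}.
\]
If $\psi_\ell$ is a function of $(i_f,\theta)$ that is strictly increasing in $i_f$, we obtain \eqref{sysb} and $f=gu$.

In \cite[Appendix E]{ORT} the fault is in phase A, so $n=1$, and
\begin{align*}
\Gamma&=(\lambda_d-\phi)/L_d+j\lambda_q/L_q,\\
\psi_\ell&=\tfrac23\eta^2\big(L_{AA}-L_d\cos^2\theta-L_q\sin^2\theta\big)i_f .
\end{align*}
Assumption \ref{ass1} holds when the bracket is a positive, smooth, periodic function of $\theta$. This is the basic case when the bracket is constant. The model \cite[(11), (13), (14)]{ZEZ1} has space harmonics, a position-dependent loop inductance $L_f(\theta)$ and a zero-sequence magnet flux $\lambda^0_{pm}(\theta)$. It is also of the form \eqref{sys}, with $\psi=L_f(\theta)i_f-\lambda^0_{pm}(\theta)$ in the notation and sign convention of that paper.

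\end{document}
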